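# Counting the bandits in a graph: The minimax regret of sequential search-and-stop on every DAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential search-and-stop, an agent looks for hidden objects in a directed acyclic graph (DAG), may abandon any instance for a fresh one, and wants to find as many objects as its budget allows. Existing regret bounds depend on the graph only through its size, and the existing lower bound concerns a single graph. We introduce a parameter $K$ of the graph and its costs, the *stopping dimension*. For every DAG and cost vector with $K>1$, we prove that every policy can be forced to lose $\tilde\Omega(\sqrt{KN})$ of the $N$ objects that an informed agent would find, provided that the budget is large and the object may be absent. When mean costs are known, we match this bound up to logarithmic factors with an efficient policy. The stopping dimension can be exponentially smaller than the width of the graph.

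## 1 Introduction

Sequential search-and-stop was introduced by Perrault, Perchet and Valko (2019). An object, the *hider*, is placed at a random vertex of a DAG with $n$ vertices. An agent pays to examine vertices in an order compatible with the edges, and may give up at any time and move to an independent instance. It does not know the law of the hider and has a budget $B$. If $J^\star$ is the least expected cost per hider, an informed agent finds about $N=B/J^\star$ hiders.

Their policy, CUCB-V, has regret
$$O\big(\sqrt n\,(1+n/J^\star)\sqrt{T_B\log T_B}\big),$$
where $T_B$ is of the order of $B$ divided by the least cost of a round. They prove a lower bound of order $\sqrt N$ on a DAG made of two paths. Their upper bound there is about $\sqrt{nN}$, and they ask whether an efficient policy can do better.

**Motivation.** In troubleshooting or advertising, the precedence graph is fixed by the application, and only the distribution is unknown. The relevant question is therefore how small the regret can be *on a given graph*. Precedence constraints limit the agent's choices, but they also force it to pay for many vertices before it can learn about one.

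**Related settings.** Later work on semi-bandits exploits covariance and sparsity (Perrault et al., 2020) and removes the dependence on the size of an action (Liu et al., 2022). Zhuo and Nagarajan (2026) obtain regret $\tilde O(\sqrt{nT})$ over $T$ rounds for monotone problems with $n$ independent binary items; see also Hu and Ghuge (2026). That rate is optimal in the worst case over problems, which does not settle the rate on a given graph. Bandits with restarts (Cayci et al., 2020) resemble the case of disjoint paths.

The closest relative of our parameter comes from isotonic regression. Han et al. (2019) use a large antichain to bound from below the statistical dimension of the monotone cone on a grid. Their quantity corresponds to taking singletons in Definition 1 below. On the planar grid this statistical dimension is polylogarithmic (Chatterjee et al., 2018).

**Our contributions.** We prove a lower bound of order $\sqrt{KN}/\log^2n$ for every DAG and cost vector with $K>1$ (Theorem 1). We then give a policy with regret $\tilde O(\sqrt{KN}+n^2)$ when mean costs are known (Theorem 2). It is efficient under the same scheduling assumption as CUCB-V. In this setting, the factor $\sqrt n$ can thus be improved to $\sqrt K$ and no further. It disappears on two paths and even on the planar grid, but it is necessary on the edgeless graph.

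## 2 Background

Let $V=[n]$, with $n\ge2$, be the vertex set, and write $u\preceq v$ if a directed path, possibly empty, leads from $u$ to $v$. For a vector $x$, let $x(A)\triangleq\sum_{v\in A}x_v$.

A set is *initial* if it contains all predecessors of its elements. A subset $P$ of an initial set $U$ is *final in $U$* if $U\setminus P$ is initial. Elements of disjoint final subsets of $U$ are incomparable. For initial sets $X\subseteq U$, an *extension* of $X$ in $U$ is a set $Z\subseteq U\setminus X$ such that $X\cup Z$ is initial. A set is *connected* if its comparability graph is.

A *search* $\mathbf s$ is a prefix of a linear extension, and $\mathbf s[j]$ denotes its first $j$ vertices. We identify a search with its support when the order is irrelevant.

### 2.1 Protocol

Examining $v$ has a cost in $[0,1]$ with mean $c_v>0$. Costs are independent of each other and of the hider. We set $c_0\triangleq\min_vc_v$ and $\Gamma\triangleq c(V)/c_0\ge n$.

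In each round, the hider is at $v$ with probability $w_v$. As in Perrault et al. (2019), the agent selects a nonempty search $\mathbf s_t$ and follows it until it finds the hider or exhausts the search. Define
$$\operatorname{cost}(\mathbf s)\triangleq\sum_jc_{s_j}\big(1-w(\mathbf s[j-1])\big),\qquad J^\star\triangleq\min_{\mathbf s}\frac{\operatorname{cost}(\mathbf s)}{w(\mathbf s)}.$$

Our setting differs from theirs in two ways.

- The agent knows $c$. This strengthens the lower bound and restricts the upper bound.
- We allow $0<w(V)\le1$, so the hider may be absent, as with a user who never converts. This strengthens the upper bound. For the lower bound, it amounts to their model with one added isolated path, too long to traverse within the budget, whose last vertex carries the missing mass.

Let $F_B(\pi)$ be the expected number of hiders that policy $\pi$ finds within the budget. We study the regret
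$$R_B(\pi)\triangleq B/J^\star-F_B(\pi).$$
By Proposition 1 of Perrault et al. (2019), it is within $n/J^\star$ of the regret against the best informed policy. If $\tau$ is the round in which the budget becomes negative, Wald's identity gives
$$0\le\mathbb E\sum_{t\le\tau}w(\mathbf s_t)-F_B(\pi)\le1,\qquad B\le\mathbb E\sum_{t\le\tau}\operatorname{cost}(\mathbf s_t)\le B+n.\tag{1}$$
For deterministic costs, $c(V)$ replaces $n$ in both statements.

### 2.2 Stopping dimension

**Definition 1 (Stopping dimension).**
$$K\triangleq\max\frac{\big(\sum_i\sqrt{c(P_i)}\big)^2}{c(U)},$$
where $U$ ranges over nonempty initial sets and $(P_i)$ over families of disjoint final subsets of $U$.

The sets $P_i$ are parts of a search that can be skipped independently of one another. By Cauchy–Schwarz, $K$ lies between $1$ and the *width*, the size of a largest antichain.

**Example 1.** With unit costs, our theorems give the following rates for large budgets, up to logarithms.

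| DAG | width | $K$ | minimax regret |
|---|---|---|---|
| two disjoint paths | $2$ | $2$ | $\sqrt N$ |
| $\sqrt n\times\sqrt n$ grid | $\sqrt n$ | $\le2+\log_2n$ | $\sqrt N$ |
| $\sqrt n$ disjoint paths | $\sqrt n$ | $\sqrt n$ | $n^{1/4}\sqrt N$ |
| a path followed by $k>\sqrt n$ leaves | $k$ | $k^2/n$ | $k\sqrt{N/n}$ |
| no edges | $n$ | $n$ | $\sqrt{nN}$ |

Only the grid needs an argument. Let $h_j$ be the height of column $2^j$ of $U$. Columns $2^j,\dots,2^{j+1}-1$ of $U$ fit in a $2^j\times h_j$ box, and $\sum_j2^jh_j\le2|U|$. Distinct sets $P_i$ use disjoint rows and columns, so Cauchy–Schwarz gives $\sum_i\sqrt{|P_i\cap\text{box}|}\le\sqrt{2^jh_j}$. Summing over the at most $1+\frac12\log_2n$ boxes and applying Cauchy–Schwarz again gives the bound.

## 3 A lower bound for every DAG

**Theorem 1.** *There is a universal constant $C$ with the following property. Fix any DAG and deterministic costs with $K>1$. Let $N\ge C\Gamma^5$ and $B\ge CN^2\Gamma c(V)$. For every policy $\pi$, there is a vector $w$ such that $N\le B/J^\star\le2N$ and*
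$$R_B(\pi)\ge\frac{\sqrt{KN}}{C\log^2n}.$$

The proof is in Appendix A. A natural attempt is to make $w$ proportional to $c$ and to perturb each $P_i$ independently. This fails because the objective is a ratio: the agent can settle on a small part of the graph and learn only that part.

We therefore extract disjoint *groups* from the graph. Moving some weight along edges makes it wasteful to explore a group without paying for half of it. We then make a single group profitable, and hide it with two priors whose first moments agree. This device comes from functional estimation (Lepski et al., 1999; Cai and Low, 2011; Wu and Yang, 2019). It makes detecting the good group nearly as costly as learning every group.

## 4 Tightness of the lower bound

Like Perrault et al. (2019), we assume an algorithm SCHEDULING that orders $V$ so as to minimize the weighted completion time. It also orders any initial set optimally: set the other weights to zero and restrict its output. For a fixed support, such an order minimizes $\operatorname{cost}$. A polynomial-time implementation exists for two-dimensional posets, including the grid (Ambühl and Mastrolilli, 2009).

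Assume $B\ge n$, and set $M\triangleq(B+n)/c_0$ and $L\triangleq\log M$. We write $x\lesssim y$ if $x\le CL^Cy$ for a universal constant $C$.

### 4.1 Learning at a fixed price

For a price $\rho>0$, the *profit* of a search is $\Pi(\mathbf s)\triangleq w(\mathbf s)-\rho\operatorname{cost}(\mathbf s)$. Fix a shortest maximizer $\mathbf s^\circ$ of $\Pi$, with support $S$. It is empty exactly when $\rho\ge1/J^\star$.

Suppose that a search with support $U\supseteq S$ has been selected for $2m$ rounds. Let $\hat w$ and $\tilde w$ be the empirical frequencies on $U$ in the first and last $m$ rounds. A tilde on $\Pi$ or $\operatorname{cost}$ means that $\tilde w$ replaces $w$. Set
$$\Lambda\triangleq1+\lfloor\log_2\Gamma\rfloor,\qquad\kappa\triangleq8K\Lambda^2,\qquad\epsilon\triangleq\sqrt{\frac{\kappa\,\hat w(U)}m}+\frac{n^2}m.$$

Algorithm 1 guesses the probability $\sigma$ that $\mathbf s^\circ$ fails. Its subroutine PRUNE$(\theta)$, given in Appendix B.2, uses $\hat w$ to discard parts of $U$ whose weight per unit cost is too far below $\theta$.

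> **Algorithm 1: UPDATE**
>
> For $\sigma=0,\frac1m,\dots,1$:
> 1. Let $U_\sigma$ be the output of PRUNE$(\rho\sigma)$.
> 2. Let $\mathbf a_\sigma$ be the order of $U_\sigma$ given by SCHEDULING with weights $\tilde w$.
> 3. If $\tilde\Pi(\mathbf a_\sigma[j])\le\tilde\Pi(\mathbf a_\sigma)+\beta_0$ for all $j\ge0$, return $\mathbf a_\sigma$.
>
> If no guess is accepted, return the current search.

**Proposition 1.** *There are tolerances $\beta_0$ and $\beta$, each of the form $CL^C\epsilon$, with the following property. Suppose $m\le M^2$, $S\subseteq U$, and $\rho c_v\le1$ on $U$. With probability at least $1-M^{-3}$, the output $\mathbf a$ of Algorithm 1 satisfies*
$$S\subseteq\mathbf a\subseteq U,\qquad\Pi(\mathbf a)\ge-\beta,\qquad\rho\,\big|\widetilde{\operatorname{cost}}(\mathbf a)-\operatorname{cost}(\mathbf a)\big|\le\beta.$$

The proof is in Appendix B. It replaces vertex-wise confidence intervals by a chaining argument (Dudley, 1967) adapted to the graph.

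### 4.2 Algorithm and guarantees

It remains to locate the price $1/J^\star$.

> **Algorithm 2**
>
> Start with $[\rho_-,\rho_+]=[0,1/c_0]$ and repeat the following *stage*.
> 1. Let $\omega=(\rho_+-\rho_-)/3$. If $\omega>1/(B+n)$, set $\rho=\rho_+-\omega$. Otherwise set $\rho=\rho_--\omega$ and call this stage the *last*.
> 2. Let $\mathbf a$ be any search whose support is the largest initial set on which $\rho c_v\le1$.
> 3. For $m=1,2,4,\dots$:
>    - If $\mathbf a$ is empty, set $\rho_+=\rho$ and end the stage.
>    - Select $\mathbf a$ for $2m$ rounds (a *phase*), then replace it by the output of UPDATE.
>    - If the stage is not the last and $\omega\,\widetilde{\operatorname{cost}}(\mathbf a)\ge2\beta$, set $\rho_-=\rho-\omega$ and end the stage.
>
> If $\rho\le0$ or $\mathbf a$ is empty in the last stage, play arbitrarily from then on.

**Theorem 2.** *For every DAG, every $c$ and $w$, and every $B\ge n$, Algorithm 2 has regret*
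$$R_B\lesssim\sqrt{KB/J^\star}+n^2.$$
*For rational $c$, its amortized time per round is polynomial, given SCHEDULING. The same guarantees can be obtained without knowing $K$.*

The proof is in Appendix C. In the range of Theorem 1 we have $n^2\le\sqrt N$, so the two bounds agree up to powers of $L$.

## 5 Conclusion and future work

With known mean costs and a possibly absent hider, sequential search-and-stop on a DAG with $K>1$ is as hard as a $K$-armed bandit, up to logarithms and for large budgets.

Three questions remain open. We do not prove Theorem 2 for unknown mean costs. We do not determine the regret below the thresholds of Theorem 1. Finally, the hider is usually absent in our hard instances, so the promise that it is always within reach may lower the regret on some graphs.

## References

- Ambühl, C. and Mastrolilli, M. (2009). Single machine precedence constrained scheduling is a vertex cover problem. *Algorithmica*.
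- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Carr, R., Fleischer, L., Leung, V. and Phillips, C. (2000). Strengthening integrality gaps for capacitated network design and covering problems. *SODA*.
- Cayci, S., Eryilmaz, A. and Srikant, R. (2020). Continuous-time multi-armed bandits with controlled restarts. arXiv:2007.00081.
- Chatterjee, S., Guntuboyina, A. and Sen, B. (2018). On matrix estimation under monotonicity constraints. *Bernoulli*.
- Dudley, R. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. *Journal of Functional Analysis*.
- Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Han, Q., Wang, T., Chatterjee, S. and Samworth, R. (2019). Isotonic regression in general dimensions. *Annals of Statistics*.
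- Hu, T. and Ghuge, R. (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Liu, X., Zuo, J., Wang, S., Joe-Wong, C., Lui, J. and Chen, W. (2022). Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*.
- Perrault, P., Perchet, V. and Valko, M. (2019). Finding the bandit in a graph: Sequential search-and-stop. *AISTATS*. arXiv:1806.02282.
- Perrault, P., Perchet, V. and Valko, M. (2020). Covariance-adapting algorithm for semi-bandits with application to sparse outcomes. *COLT*.
- Picard, J.-C. (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*.
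- Sidney, J. (1975). Decomposition algorithms for single-machine sequencing with precedence relations and deferral costs. *Operations Research*.
- Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
- Zhuo, Z. and Nagarajan, V. (2026). Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446.

## A Proof of Theorem 1

### A.1 Extracting groups

A set *splits* a block if it contains some but not all of it.

**Definition 2 (Group).** A group is an initial set $U_g$ partitioned into connected blocks, some of them *marked*, such that:

- marked blocks are final in $U_g$;
- every initial set $A$ that meets a marked block and splits no block satisfies $c(A\cap U_g)\ge c(U_g)/2$.

Its *value* is $K_g\triangleq\big(\sum_{P\text{ marked}}\sqrt{c(P)}\big)^2/c(U_g)$.

**Lemma 1.** *If $K>1$, there are disjoint groups of total value at least $K/48$, and at least one of their unmarked blocks is an initial set.*

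*Proof.* Let $b$ be the number of sources of the DAG. If $b\ge2$ and $K<12b$, make each source a group with one block, and mark all but one. The total value is $b-1\ge K/24$.

Otherwise $b=1$ or $K\ge12b$. Take $U$ and nonempty *pieces* $P_i$ attaining $K$. There are at least two pieces, since $K>1$. Each is connected, since splitting a piece into components would increase the ratio.

If $b=1$, every nonempty initial set is connected and no piece contains the source. Suppose in addition that $K<12$ and some $c(P_i)\ge c(U)/4$. Then the blocks $U\setminus P_i$ and $P_i$, with the latter marked, form a group of value at least $1/4\ge K/48$.

In the remaining cases, start from the base $X=U\setminus\bigcup_iP_i$ and absorb pieces into it as follows.

1. Absorb the pieces containing a source. There are at most $b$ of them, and afterwards $X$ has at most $b$ components.
2. While some piece has predecessors in two components of $X$, absorb it. This happens fewer than $b$ times.

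Each remaining piece now has predecessors in exactly one component of $X$. The components, together with their pieces, partition $U$ into at most $b$ initial sets $U_g$.

In each $U_g$, sort the pieces by decreasing cost, absorb those of odd rank, and mark the others. The base of $U_g$ is then connected and initial, and costs at least $c(U_g)/2$. Each marked block has a predecessor in this base, so $U_g$ is a group.

Call a piece *lost* if it was absorbed in step 1 or 2, or has rank one. The marked pieces carry at least half of the sum of $\sqrt{c(P_i)}$ over pieces that are not lost. Moreover,
$$\sum_{\text{lost}}\sqrt{c(P_i)}\le\tfrac12\sqrt{Kc(U)}.$$
If $K\ge12b$, this follows from Cauchy–Schwarz, as at most $3b$ pieces are lost. Otherwise $b=1$, only one piece is lost, and it costs less than $c(U)/4$. Hence $\sum_{\text{marked}}\sqrt{c(P)}\ge\frac14\sqrt{Kc(U)}$, and Cauchy–Schwarz gives $\sum_gK_g\ge K/16$. ∎

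### A.2 Two priors

The following is a standard moment-matching construction.

**Lemma 2.** *Let $d\ge1$ and $\gamma=1/(4d^2+1)$. There are finitely supported laws $\mu_0$ on $[-1,-\gamma]$ and $\mu_1$ on $[-1,-\gamma]\cup\{\gamma\}$, with $\mu_1(\{\gamma\})\ge1/2$, such that the following holds. If $0<\delta\le1/2$ and $\lambda\delta^2\le1$, the mixtures of $\mathrm{Poisson}(\lambda(1+\delta\xi))$ over $\xi\sim\mu_0$ and over $\xi\sim\mu_1$ are within $\sqrt{2/(d+1)!}$ in total variation.*

*Proof.* Let $x=1+d^{-2}$ and $x_k=\cos(k\pi/d)$ for $0\le k\le d$. Lagrange interpolation gives $f(x)=\sum_kl_kf(x_k)$ for polynomials of degree at most $d$, where $l_k$ has sign $(-1)^k$. Taking $f=1$ gives $\sum_kl_k=1$. Taking the Chebyshev polynomial gives $\sum_k|l_k|=T_d(x)\le\cosh\sqrt2<3$.

Consider one measure with masses $\max(l_k,0)$ at the points $x_k$, and another with masses $\max(-l_k,0)$ at these points and mass $1$ at $x$. They have the same moments up to order $d$, and total mass at most $2$. Normalize them, and apply the affine map sending $(-1,1,x)$ to $(-1,-\gamma,\gamma)$.

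Let $\mathcal L_\xi$ be the likelihood ratio with respect to $\mathrm{Poisson}(\lambda)$. Under that law, $\mathbb E[\mathcal L_\xi\mathcal L_{\xi'}]=\exp(\lambda\delta^2\xi\xi')$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
$$\sum_{k>d}\frac{(\lambda\delta^2)^k}{k!}\big(\mathbb E_{\mu_1}\xi^k-\mathbb E_{\mu_0}\xi^k\big)^2\le\frac8{(d+1)!}.$$
Total variation is at most half the $L^2$ distance. ∎

We fix $d=O(\log n)$ such that $n\sqrt{2/(d+1)!}\le1/20$.

### A.3 The instances

Take the groups of Lemma 1 and let $K'=\sum_gK_g\in[K/48,n]$. Set
$$\rho=\frac NB\le\frac1{CN\Gamma c(V)},\qquad\varepsilon=\sqrt{\frac{K'}{80N}},\qquad\zeta=\frac{c_0}n.$$
For each group with $K_g>0$ and each of its marked blocks $P$, set
$$m_g=\frac{K_g}{\varepsilon^2\rho\,c(U_g)},\qquad\delta_P=\frac1{\sqrt{m_g\rho\,c(P)}}.$$
Since $K_g\ge1/\Gamma$, we have $\delta_P\le\varepsilon\Gamma\le1/2$. Furthermore,
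$$\sum_g\rho\,c(U_g)\,m_g=80N,\qquad\sum_{P\subseteq U_g\text{ marked}}\delta_P\,c(P)=\varepsilon\,c(U_g).\tag{2}$$

Start from the vector equal to $\rho c$ on the groups and to zero elsewhere. In each block, fix a spanning tree of the comparability graph, and move weight $\rho\zeta$ from $u$ to $v$ along every tree edge $u\prec v$. The result $w^0$ is nonnegative and gives each block $P$ the weight $\rho c(P)$. No weight moves into an initial set from outside. Thus, if an initial set $A$ splits $\operatorname{split}(A)$ blocks,
$$(\rho c-w^0)(A)\ge\rho\zeta\operatorname{split}(A).$$

Given numbers $\xi_P\in[-1,\gamma]$, define $w$ by multiplying $w^0$ by $1+\delta_P\xi_P$ on each marked block $P$. For every initial set $A$,
$$(\rho c-w)(A)\ge\rho\zeta\operatorname{split}(A)-\sum_P\xi_P\delta_P\,w^0(A\cap P).\tag{3}$$

Let $\rho'$ be the maximum of $w(A)/c(A)$ over nonempty initial sets. The unmarked initial block gives $\rho'\ge\rho$, and $w\le\frac32w^0$ gives $\rho'\le\frac32\rho$. In particular, $w(V)\le p\triangleq\frac32\rho c(V)\le\frac14$.

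Since $(1-p)c(\mathbf s)\le\operatorname{cost}(\mathbf s)\le c(\mathbf s)$, we get $\rho'\le1/J^\star\le2\rho$, so $N\le B/J^\star\le2N$. For $C$ large enough, (1) gives
$$\mathbb E\sum_{t\le\tau}c(\mathbf s_t)\le\frac{B+c(V)}{1-p}\le B+\frac1{2\rho},\tag{4}$$
and consequently
$$R_B(\pi)+1\ge\mathbb E\sum_{t\le\tau}(\rho'c-w)(\mathbf s_t).\tag{5}$$
Every term of the last sum is nonnegative.

### A.4 Hiding the good group

Let $R$ be one plus the largest regret of $\pi$ over the finitely many instances with all $\xi_P$ in the supports of $\mu_0$ and $\mu_1$. We may assume $R\le\sqrt{nN}$, as otherwise the theorem holds. Define
$$Y=\gamma\sum_{t\le\tau}\sum_P\delta_P\,w^0(\mathbf s_t\cap P).$$
Let $T_g$ count the rounds $t\le\tau$ in which $\mathbf s_t$ meets a marked block of group $g$.

**The null.** Under $\mathbb P_0$, draw all $\xi_P$ independently from $\mu_0$. Then $\rho'=\rho$, and (3) and (5) give
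$$\mathbb E_0Y+\rho\zeta\,\mathbb E_0\sum_{t\le\tau}\operatorname{split}(\mathbf s_t)\le R.$$
A round counted by $T_g$ either splits a block of $g$ or has $c(\mathbf s_t\cap U_g)\ge c(U_g)/2$. Using (4) and $N\ge\Gamma^5$,
$$\sum_g\rho\,c(U_g)\,\mathbb E_0T_g\le2N+1+n\Gamma R\le4N.$$
By (2), some group $g$ with $K_g>0$ has $\mathbb E_0T_g\le m_g/20$. By Markov's inequality, the event
$$\mathfrak E=\{T_g\le m_g,\ Y\le20R\}$$
has $\mathbb P_0(\mathfrak E)\ge9/10$.

**Change of measure.** Under $\mathbb P_1$, draw the $\xi_P$ of group $g$ from $\mu_1$ instead. Supply the first $\lfloor m_g\rfloor$ rounds counted by $T_g$ from a tape of hider locations drawn in advance. In rounds not counted by $T_g$, the law of the feedback does not depend on the $\xi_P$ of group $g$. So $\mathfrak E$ is determined by the tape, the other $\xi_P$, and independent randomness.

Replace each tape entry by a vector of independent $\mathrm{Poisson}(w_v)$ counts. This changes each of the two laws by at most $m_gp^2\le180N\Gamma\rho c(V)\le1/40$ in total variation.

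The total counts in the marked blocks of $g$ are now sufficient statistics for their $\xi_P$. They are independent, with conditional means $\lambda_P(1+\delta_P\xi_P)$, where $\lambda_P=\lfloor m_g\rfloor\rho c(P)\le\delta_P^{-2}$. By Lemma 2, the two Poisson experiments are within $1/20$. Hence $\mathbb P_1(\mathfrak E)\ge4/5$.

**The alternative.** Let $f$ be the fraction of the second sum in (2) contributed by blocks with $\xi_P=\gamma$. Since $f\le1$ and $\mathbb E_1f\ge1/2$, we have $\mathbb P_1(f\ge1/4)\ge1/3$.

Removing the other marked blocks from $U_g$ leaves an initial set $A$ with $(w-\rho c)(A)=f\gamma\varepsilon\rho\,c(U_g)$. Thus $\rho'-\rho\ge f\gamma\varepsilon\rho$. The event $\mathfrak E\cap\{f\ge1/4\}$ has probability at least $2/15>1/8$. On it, (3) and $\sum_{t\le\tau}c(\mathbf s_t)\ge B$ give
$$\sum_{t\le\tau}(\rho'c-w)(\mathbf s_t)\ge(\rho'-\rho)B-Y\ge\frac{\gamma\varepsilon N}4-20R.$$
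By (5), $8R\ge\gamma\varepsilon N/4-20R$. Therefore $R\ge\gamma\varepsilon N/112=\Omega(\sqrt{KN}/\log^2n)$. The additive one in the definition of $R$ is absorbed for $C$ large enough. ∎

## B Proof of Proposition 1

We use two known results.

**Fact 1 (Bernstein's inequality).** If $\hat q$ is the mean of $m$ independent Bernoulli$(q)$ variables, then with probability at least $1-2e^{-x}$,
$$|\hat q-q|\le C\Big(\sqrt{\min(\hat q,1-\hat q)\,x/m}+x/m\Big).$$

**Fact 2 (Sidney, 1975).** Call $w(A)/c(A)$ the *density* of $A$. Every optimal schedule divides into consecutive blocks, each an initial set of maximum density in what remains.

These blocks have nonincreasing densities, and any nonempty final subset of a block is at least as dense as the block. So the last block has minimum density among nonempty final sets.

Each concentration bound below is used at level $\delta=M^{-C}$, with $C$ large enough for a union bound over all uses. In particular, $w(U)$ and $\tilde w(U)$ are both $\lesssim\hat w(U)+1/m$. We often use $\kappa\lesssim n$ and $\rho c(U)\le n$.

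### B.1 Chaining on a DAG

**Lemma 3.** *Let $X\subseteq U$ be initial. In polynomial time, one can order the minimal elements $u_1,\dots,u_k$ of $U\setminus X$ so that the extensions*
$$R_j\triangleq\{v\in U\setminus X:\ u_i\not\preceq v\text{ for all }i<j\}$$
*satisfy*
$$c(R_j)\le\kappa\,c(X)/j\qquad\text{for all }j\ge\kappa.\tag{6}$$

*Proof.* Note that $R_1=U\setminus X$ and $R_j=\emptyset$ for $j>k$. Choose $u_k,u_{k-1},\dots$ in this order. When $j$ minimal elements remain, let $Q(u)$ be the set of vertices of $U$ that are above $u$ and above no other remaining one. Take for $u_j$ a minimizer of $c(Q(u))$. Then $R_j=R_{j+1}\cup Q(u_j)$.

The $j$ sets $Q(u)$ are nonempty and disjoint. Adding any subfamily of them to $X\cup R_{j+1}$ gives an initial set in which each member of the subfamily is final. By pigeonhole, some $i\ge j/\Lambda$ of them have costs in one interval $[r,2r)$ with $r\ge c(Q(u_j))$. Definition 1 gives
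$$i^2r\le K\big(c(X\cup R_{j+1})+2ir\big).$$
If $j\ge\kappa$, then $i\ge4K$, so $c(Q(u_j))\le2K\Lambda^2c(X\cup R_{j+1})/j^2$. Summing over the indices from $j$ to $k$ gives $c(R_j)\le\frac\kappa{2j}\big(c(X)+c(R_j)\big)$, which implies (6). ∎

For $0<\eta\le1/n$ and an integer $\ell$ of order $\log(n/\delta)$, define a nonnegative vector $b_X$ supported on $U\setminus X$ by
$$b_X(A)\triangleq\sum_{j=1}^k\Big(\eta\,\hat w(A\cap R_j)+\frac\ell{\eta jm}\,\mathbb I\{u_j\in A\}\Big).$$

**Lemma 4.** *Fix initial sets $A\subseteq U$ independently of the sample. With probability at least $1-\delta$, for all initial $X\subseteq U$ and all $\eta$,*
$$|(\hat w-w)(A\setminus X)|\le b_X(A).$$
*On this event for $A=U$, whenever every extension of $X$ in $U$ has $\hat w$-density at most $h$,*
$$|(\hat w-w)(U\setminus X)|\lesssim\sqrt{\frac{\kappa\big(\hat w(U\setminus X)+h\,c(X)\big)}m}+\frac nm.\tag{7}$$

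*Proof.* Two lists of vertices define the set $Z$ of vertices of $A$ that are above some member of the first list and no member of the second. At most $(2n)^r$ such sets are defined by $r$ vertices in total. By Fact 1 and a union bound, all of them satisfy
$$|(\hat w-w)(Z)|\le y\,\hat w(Z)+\frac{r\ell}{4ym}\qquad\text{for all }y\in(0,1].$$

Partition $A\setminus X$ into the sets $Z_i=A\cap(R_{2^i}\setminus R_{2^{i+1}})$, where $2^i\le k$. Since $A$ is initial, $Z_i$ is defined by the vertices $u_j\in A$ with $j<2^{i+1}$. Apply the inequality to $Z_i$ with $y=\eta2^i$, and sum. The first claim follows from
$$\sum_i2^i\hat w(Z_i)\le\sum_j\hat w(A\cap R_j),\qquad\sum_{i:\,2^{i+1}>j}2^{-i}\le\frac4j.$$

For the second claim, let $a=\hat w(U\setminus X)+hc(X)$. Then $\hat w(R_j)\le\kappa a/j$, trivially for $j<\kappa$ and by (6) otherwise. With $H=\sum_{j\le n}1/j$, we get $b_X(U)\le H\big(\eta\kappa a+\ell/(\eta m)\big)$. Take $\eta=\min\{1/n,(\kappa am)^{-1/2}\}$. ∎

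### B.2 Pruning

**Lemma 5.** *Let $\sigma^\circ=1-w(S)$. Then $\rho c_v\le1$ on $S$, and $w(S\setminus X)\ge\rho\sigma^\circ c(S\setminus X)$ for every initial set $X$.*

*Proof.* Let $z$ be the probability that $\mathbf s^\circ$ reaches $v$. Stopping just before $v$ saves at least $\rho c_vz$, loses at most $z$, and strictly lowers the profit. Hence $\rho c_v<1$.

The search $\mathbf s^\circ$ is an optimal schedule of $S$. Dropping its last block $Z$ saves at least $\rho\sigma^\circ c(Z)$ and loses $w(Z)$, so $Z$ has density at least $\rho\sigma^\circ$. By Fact 2, so does every nonempty final subset of $S$. ∎

**Lemma 6.** *There is a polynomial-time procedure PRUNE$(\theta)$ that uses $\hat w$ but not $\tilde w$, and returns an initial set $U'\subseteq U$. On the concentration events, for all $0\le\theta\le\rho\sigma^\circ$,*
$$S\subseteq U'\qquad\text{and}\qquad(\theta c-w)(U'\setminus S)\lesssim\epsilon.$$

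*Proof.* Let $g=\theta c-\hat w$. Let $\hat X$ minimize $g$ over initial subsets of $U$, which is a minimum cut computation (Picard, 1976). Put $D(X)=g(X)-g(\hat X)$, so that $D(X)\ge\max\{0,g(X)\}$. Let $\alpha=1/H$, and let $\eta$ be $\min\{\alpha/(2n),(\kappa\hat w(U)m)^{-1/2}\}$ rounded down to a power of two.

*Size of the bonuses.* Since $X\cup R_j$ is initial, $\hat w(R_j)\le\theta c(R_j)+D(X)$. Also $\theta c(X)\le\hat w(U)+D(X)$. Hence $\hat w(R_j)\le\kappa\hat w(U)/j+2D(X)$, by (6) for $j\ge\kappa$ and trivially otherwise. It follows that
$$b_X(U)\le E+\alpha D(X),\qquad E\triangleq H\Big(\eta\kappa\hat w(U)+\frac\ell{\eta m}\Big)\lesssim\epsilon.\tag{8}$$

*The procedure.* Consider vectors $q\in[0,1]^U$ with $q_u\ge q_v$ whenever $u\preceq v$. To each initial $X\subseteq U$, associate the linear constraint
$$\sum_{v\in U\setminus X}(g-b_X)_v\,q_v\le0.\tag{9}$$
By Lemma 5, and Lemma 4 with $A=S$, the indicator of $S$ satisfies all these constraints. Say that $q$ *passes* if it satisfies (9) for each of the at most $n+1$ sets
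$$X_t=\hat X\cup\{v:q_v>t\},\qquad t\in(0,1].$$

We use the round-or-cut method (Carr et al., 2000). Start with $T=U$, and run the ellipsoid algorithm with the additional constraints $q_v\ge1/n$ on $T$. In polynomial time, it finds either a passing vector or an infeasible list of polynomially many constraints (Grötschel et al., 1988).

In the second case, there is a vertex $v\in T$ such that no monotone $q$ satisfying the listed constraints (9) has $q_v=1$. Indeed, the average over $v\in T$ of such vectors would be feasible. Find this vertex by linear programming, delete it from $T$, and repeat. No vertex of $S$ is ever deleted, and the loop ends because $q=0$ satisfies all constraints once $T$ is empty.

When a vector $q$ passes, return a minimizer $U'$ of $g$ among initial subsets of $U$ containing $T$.

*Quality of the output.* Let $\phi(t)=\frac1t\int_0^tD(X_y)\,dy$. The layer-cake formula gives
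$$\sum_{v\in U\setminus X_t}g_vq_v=t\big(\phi(t)-D(X_t)\big).$$
Since $q_v\le t$ outside $X_t$, (8) and (9) yield
$$\phi(t)-D(X_t)\le E+\alpha D(X_t).$$
As $X_1=\hat X$, this gives $\phi(1)\le E$. It also gives $\phi(t)-D(X_t)\le E+\alpha\phi(t)$, since the left side is negative when $D(X_t)>\phi(t)$.

Almost everywhere, $t\phi'(t)=D(X_t)-\phi(t)$, so $(t^\alpha\phi)'\ge-Et^{\alpha-1}$. Integrating over $[1/n,1]$ and using $n^\alpha\le e$, we obtain $\phi(1/n)\le e(1+H)E$. Every $X_y$ with $y<1/n$ contains $T$. Thus $D(U')\le\phi(1/n)\lesssim\epsilon$.

Consequently, $g(U'\setminus S)\lesssim\epsilon$ and $\theta c(U')\lesssim\hat w(U)+\epsilon$. By the choice of $U'$, its extensions have $\hat w$-density at most $\theta$, so (7) gives $|(\hat w-w)(U\setminus U')|\lesssim\epsilon$. Fact 1 gives the same bound for the fixed set $U\setminus S$. Subtracting, $|(\hat w-w)(U'\setminus S)|\lesssim\epsilon$, which completes the proof. ∎

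### B.3 Ordering

We now condition on the first sample, so that the sets $U_\sigma$ are fixed. Define the *slack* of a search by $\varsigma(\mathbf a)\triangleq\max_{j\ge0}\tilde\Pi(\mathbf a[j])-\tilde\Pi(\mathbf a)$.

**Lemma 7.** *On the concentration events, the following holds for every $\sigma$. If $\mathbf a$ is either $\mathbf a_\sigma$ or a prefix of $\mathbf a_\sigma$ maximizing $\tilde\Pi$, then*
$$|(\tilde w-w)(\mathbf a)|+\rho\,\big|\widetilde{\operatorname{cost}}(\mathbf a)-\operatorname{cost}(\mathbf a)\big|\lesssim\epsilon+\varsigma(\mathbf a).$$

*Proof.* Write $\mathbf a_\sigma=(v_1,v_2,\dots)$, $A_j=\mathbf a_\sigma[j-1]$, $z_j=1-\tilde w(A_j)$ and $\tilde p=\tilde w(U_\sigma)$. Let $h_j$ be the largest $\tilde w$-density of a nonempty extension of $A_j$ in $U_\sigma$, or zero if there is none. A suffix of an optimal schedule is optimal, so by Fact 2 this density is attained by an interval $v_j,\dots,v_{j'}$.

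Apply (7) with $(U_\sigma,\tilde w)$ in place of $(U,\hat w)$, and Fact 1 to $w(U_\sigma)$. This gives
$$|(\tilde w-w)(A_j)|\lesssim\sqrt{\frac\kappa m}\Big(\sqrt{\min(z_j,\tilde p)}+\sqrt{h_jc(A_j)}\Big)+\frac nm.\tag{10}$$

*Reward.* Let $j=|\mathbf a|+1$. If $\mathbf a=\mathbf a_\sigma$, then $h_j=0$. If $\mathbf a$ is a best prefix, then $h_j\le\rho z_j$, since continuing is not profitable. In that case $h_jc(A_j)\le\rho\,\widetilde{\operatorname{cost}}(\mathbf a)\le\tilde p$. In both cases, (10) is $\lesssim\epsilon$.

*Cost.* We must sum (10) over $j\le|\mathbf a|$ with coefficients $\rho c_{v_j}$. The terms $n/m$ contribute at most $n^2/m$, and indices with $z_j=0$ contribute nothing else.

Divide the other indices into the intervals $I_i=\{j\le|\mathbf a|:2^{-i-1}<z_j\le2^{-i}\}$, for $0\le i\le\log_2m$. Write $c(I_i)$ for the cost of the corresponding vertices, and let
$$y_i=\rho\,c(I_0\cup\dots\cup I_i),\qquad p_i=\min(2^{-i},\tilde p).$$
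Stopping just before a nonempty $I_i$ saves at least $2^{-i-1}\rho c(I_i)$ and loses at most $2^{-i}$. Hence $\rho c(I_i)\le2+2^{i+1}\varsigma$, where $\varsigma=\varsigma(\mathbf a)$. Together with $y_i\le n$, this gives
$$y_i\le2(i+1)+\sqrt{2^{i+2}n\varsigma}.$$

For $x>0$, scan the indices $j\in I_i$ with $h_j>x^2$ from left to right, covering each uncovered one by its densest interval. The chosen intervals are disjoint and have total weight at most $p_i$. These indices therefore have total cost at most $p_i/x^2$, and
$$\sum_{j\in I_i}c_{v_j}\sqrt{h_j}\le\int_0^\infty\min\{c(I_i),p_i/x^2\}\,dx=2\sqrt{c(I_i)p_i}.$$
Since $\rho c(A_j)\le y_i$ on $I_i$, the contribution of $I_i$ is, up to powers of $L$, at most
$$y_i\sqrt{\frac{\kappa p_i}m}\le2(i+1)\sqrt{\frac{\kappa\tilde p}m}+2\sqrt{\frac{\kappa n\varsigma}m}\lesssim\epsilon+\varsigma.$$
There are $O(L)$ intervals $I_i$. ∎

### B.4 Conclusion of the proof

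We first show that $\sigma=\lfloor m\sigma^\circ\rfloor/m$ passes the test of Algorithm 1. By Lemma 6, $S\subseteq U_\sigma$. Let $\mathbf a^+$ be $\mathbf s^\circ$ followed by $U_\sigma\setminus S$ in a fixed admissible order. Each added vertex is reached with probability at most $\sigma^\circ\le\sigma+1/m$. Lemma 6 therefore gives
$$\epsilon_1\triangleq\Pi(\mathbf s^\circ)-\Pi(\mathbf a^+)\le(\rho\sigma c-w)(U_\sigma\setminus S)+n/m\lesssim\epsilon.$$

Let $r_j$ be the true probability that $\mathbf a^+$ reaches its $j$-th vertex, and let $e_j$ be $\rho$ times the mean cost of that vertex. No prefix of $\mathbf a^+$ has profit above $\Pi(\mathbf s^\circ)$, so
$$\sum_{j'\ge j}e_{j'}r_{j'}\le\min\{r_j,w(U)\}+\epsilon_1.$$
If $Q$ is the sum of the $e_j$ over the vertices reached in one round, then
$$\mathbb EQ^2\le2\sum_je_j\sum_{j'\ge j}e_{j'}r_{j'}\le2\sum_je_j(r_j+\epsilon_1)\le2w(U)+2(n+1)\epsilon_1.$$
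Now $\tilde\Pi(\mathbf a^+)$ is an average of $m$ independent copies of $\mathbb I\{\text{found}\}-Q$, whose range has length at most $n+1$. Bernstein's inequality gives
$$|\tilde\Pi(\mathbf a^+)-\Pi(\mathbf a^+)|\lesssim\sqrt{(w(U)+n\epsilon)/m}+n/m\lesssim\epsilon.$$

As $\tilde\Pi(\mathbf a_\sigma)\ge\tilde\Pi(\mathbf a^+)$, we get $\Pi(\mathbf s^\circ)-\tilde\Pi(\mathbf a_\sigma)\lesssim\epsilon$. A best prefix $\mathbf a'$ of $\mathbf a_\sigma$ has zero slack, so Lemma 7 gives $\tilde\Pi(\mathbf a')-\Pi(\mathbf s^\circ)\lesssim\epsilon$. Adding the two bounds, $\varsigma(\mathbf a_\sigma)\le\beta_0$ for a suitable $\beta_0=CL^C\epsilon$.

The first accepted guess is thus at most $\sigma^\circ$, and the output $\mathbf a$ contains $S$ by Lemma 6. Its slack is at most $\beta_0$, so comparison with the empty prefix gives $\tilde\Pi(\mathbf a)\ge-\beta_0$. Lemma 7 yields the two remaining claims for a suitable $\beta$. ∎

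## C Proof of Theorem 2

Let $\rho^\star=1/J^\star\le1/c_0$ and $N=\rho^\star B$. We may assume $N\ge12$, since $R_B\le N$. With $\Delta(\mathbf s)\triangleq\rho^\star\operatorname{cost}(\mathbf s)-w(\mathbf s)\ge0$, (1) gives
$$R_B\le1+\mathbb E\sum_{t\le\tau}\Delta(\mathbf s_t).$$

**Low probability events.** After any stopping time, the expected sum of the remaining gaps is at most $\rho^\star(B+n)\le M$. Since $\mathbb E\tau\le M$, we have $\mathbb P(\tau>M^2)\le1/M$. Some update in the first $M^2$ rounds violates Proposition 1 with probability at most $1/M$. The rounds following either event thus contribute at most $2$, and we consider only the earlier rounds.

**The interval contains $\rho^\star$.** By Lemma 5 and Proposition 1, the current search always contains $S$. If it is empty, then $\rho\ge\rho^\star$, so lowering $\rho_+$ is correct.

Outside the last stage, $\omega\le\rho/2$. If $\omega\,\widetilde{\operatorname{cost}}(\mathbf a)\ge2\beta$, then $\omega\operatorname{cost}(\mathbf a)\ge\beta$, and so $w(\mathbf a)\ge(\rho-\omega)\operatorname{cost}(\mathbf a)$. Raising $\rho_-$ is therefore correct as well.

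Each completed stage shrinks the interval by a third, so there are $O(L)$ stages and $O(L^2)$ phases. In every stage, $\rho\ge\frac23\rho^\star$. For the last stage this follows from $\rho<\rho^\star\le\rho+4\omega$ and $N\ge12$. In particular, the algorithm never has to play arbitrarily.

**Regret of a phase.** The first phase of a stage has two rounds, each with gap at most $\rho^\star c(\mathbf a)\le\frac32n$.

Any other phase plays, for $4m$ rounds, the output $\mathbf a$ of an update based on $2m$ rounds. Outside the last stage, the test $\omega\,\widetilde{\operatorname{cost}}(\mathbf a)\ge2\beta$ has failed, so
$$\Delta(\mathbf a)\le\omega\operatorname{cost}(\mathbf a)+\beta\le4\beta.$$
In the last stage, $\Delta(\mathbf a)\le4\operatorname{cost}(\mathbf a)/(B+n)+\beta$, and the first term sums to at most $4$ in expectation.

Let $Z$ be the total number of hiders found within the budget. Then $m\hat w(U)\le Z$, so $m\beta\lesssim\sqrt{\kappa Z}+n^2$. By (1), $\mathbb EZ\le\rho^\star(B+n)\le2N$. Summing over phases and applying Jensen's inequality gives $R_B\lesssim\sqrt{KN}+n^2$.

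**Computation.** An update follows $2m$ rounds and makes at most $m+1$ calls to each of PRUNE and SCHEDULING. The amortized time per round is therefore polynomial.

Finally, the proof of Proposition 1 uses only two properties of $\kappa$: the bound $\kappa\lesssim n$, and inequality (6) for pairs of sets that the update itself computes. These are the pairs $(X_t,U)$, $(U_\sigma,U)$ and $(\mathbf a_\sigma[j],U_\sigma)$. If $K$ is unknown, start each update with $\kappa=1$ and check (6) on these pairs for every $\sigma$. Whenever a check fails, double $\kappa$ and restart on the same data. By Lemma 3, this stops with $\kappa\le16K\Lambda^2$. A union bound over the $O(L)$ possible values of $\kappa$ preserves Proposition 1, and hence the theorem. ∎
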